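# The Price of Dropping Consensus in Distributionally Robust Regret-Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how much consensus is needed to design affine output feedback controllers that minimise the worst-case expected regret over a Wasserstein ball. Once the feedback gain is eliminated, the design is a semidefinite program (SDP) with one plant-dependent linear matrix inequality (LMI) per time step. The LMIs are coupled through a scalar and a large matrix. We divide them into $m$ consecutive groups, split the objective along the nominal innovations, and let the groups agree on the scalar only. For a nominal covariance proportional to the identity, we determine the exact worst-case ratio of the true value to the relaxed value. It depends on $m$ alone, equals $9/8$ for two groups, and increases to $1.2984\ldots$ The local solutions can be assembled into a controller that is within the same factor of the best affine controller. With one LMI per group, this controller is explicit up to a scalar convex minimisation. For positive definite covariances with condition number $\kappa$ and one LMI per group, the worst-case ratio is of order $\sqrt\kappa$, uniformly in the horizon.

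## 1. INTRODUCTION

Distributionally robust optimisation protects a decision against all probability distributions near a nominal one, with proximity often measured by the Wasserstein distance (Mohajerin Esfahani and Kuhn, 2018). Al Taha et al. (2023) apply this model to the regret of a causal controller against a clairvoyant benchmark. Hajar et al. (2023) study the resulting distributionally robust regret-optimal (DRRO) control problem under partial observations. Both works lead to SDPs that grow quickly with the horizon $T$.

Several methods address this growth. Kargin et al. (2024) give a frequency-domain Frank–Wolfe method for the infinite-horizon problem with identity nominal covariance. Nylöf et al. (2026) give a Frank–Wolfe method for finite-horizon cost minimisation. These methods converge to the optimum by iterating on the entire spectrum or covariance of the disturbance. Acciaio et al. (2026) obtain a cheaper SDP for filtering by changing the ambiguity set to a restricted adapted Wasserstein ball.

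Yan and Scherer (2025) take a different route. They eliminate the feedback gain with the triangular Projection Lemma (Scherer, 1995), which leaves $T+1$ LMIs in a scalar $\gamma$ and a matrix $X$. They propose to distribute the LMIs among agents who reach consensus on $(\gamma,X)$. However, $X$ has of order $T^2$ entries. We ask what is lost if the agents agree on $\gamma$ and never agree on $X$.

*Summary of contributions:* We charge each agent for the diagonal blocks of $X$ that belong to its own nominal innovations. Suppose the nominal covariance is a multiple of the identity and the plant-dependent LMIs form $m$ consecutive groups. We show that the worst-case ratio of the true value to the relaxed value is exactly

$$
c_m:=\max_{0\le\lambda\le1}\Big\{1-\lambda^m+\frac{\lambda+\lambda^2+\dots+\lambda^m}{m}\Big\}<1.2985, \tag{1}
$$

for every horizon and every such grouping. The relaxed value becomes an upper bound when the radius is multiplied by $\rho_m:=\sqrt{2m/(m+1)}$, and this factor is also sharp. Both bounds come with a controller. For one LMI per agent, we further show that the worst-case ratio is of order $\sqrt\kappa$ for general covariances, and that some instance-dependent choice of orthogonal blocks always loses nothing.

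The closest earlier results known to us are the simultaneous operator and Hilbert–Schmidt norm bounds for triangular completions of Kaftal et al. (1992), refined through entropy by Bakonyi et al. (1997). Applied directly, the former give the factor $4$ in place of (1). Our constants come from a second application of triangular elimination and a trace inequality that sharpens the entropy bound for finitely many blocks.

*Notation:* The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathrm{col}(\cdot)$ for stacking and $*$ for blocks determined by symmetry. For a block matrix $W$, the matrix $[W]_-$ keeps the blocks $(t,k)$ with $t<k$ and sets the others to zero.

## 2. PROBLEM FORMULATION

### 2.1 System and Control Problem

We adopt the setting of Yan and Scherer (2025). The system is

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Hx_t+v_t,\qquad t=0,\dots,T-1,
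$$

with dimensions $n_x,n_u,n_y$. In stacked form, $x=Fu+Gw$ and $y=Cx+v$, where $w:=\mathrm{col}(x_0,w_0,\dots,w_{T-1})\in\mathbb R^{N_x}$. Let $\xi:=\mathrm{col}(w,v)\in\mathbb R^n$. The purified output is $\eta:=y-CFu=E\xi$ with $E:=(CG\ \ I)$. Controllers have the form $u=K\eta+g$, with $K$ block lower triangular.

The cost is $J=x^\top J_xx+u^\top J_uu$ with $J_x\succeq0$ and $J_u\succ0$. Factor $D:=J_u+F^\top J_xF=\Delta^\top\Delta$ with $\Delta$ lower triangular. The best noncausal input is $K^\star w$, where $K^\star:=-D^{-1}F^\top J_xG$. The regret against it equals $\|M\xi-\Delta g\|^2$, where

$$
M:=Z-\Delta KE,\qquad Z:=\Delta\,(K^\star\ \ 0).
$$

The law of $\xi$ lies in the 2-Wasserstein ball of radius $r$ around $\mathbb P_0$. The following is assumed throughout.

**Assumption 1.** We have $r>0$ and $K^\star\ne0$. The distribution $\mathbb P_0$ has a Lebesgue density on $\mathbb R^n$, mean $\mu_0$ and covariance $\Sigma_0\succ0$.

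By Yan and Scherer (2025, Sections 4.1–4.2), the best offset for a given $K$ is $g=\Delta^{-1}M\mu_0$. The resulting worst-case expected regret is

$$
R(M,r)=\inf_{\gamma>\|M\|^2}\Big\{\gamma r^2+\gamma\operatorname{Tr}\big(M\Sigma_0M^\top(\gamma I-MM^\top)^{-1}\big)\Big\}. \tag{2}
$$

The DRRO value $V(r)$ is the infimum of (2) over $K$.

### 2.2 The SDP without the Feedback Gain

Since $E$ has full row rank, an orthogonal change of the coordinates of $\xi$ gives $E=(E_0\ \ 0)$, with $E_0$ lower triangular and nonsingular. This change preserves Wasserstein distances, and we use the new coordinates from now on. They consist of blocks $0,\dots,T-1$ of size $n_y$ and a block $T$ of size $N_x$. As $K$ varies, $M$ ranges over

$$
\mathcal A:=\{M\mid [M]_-=[Z]_-\}.
$$

Let $e_i$ and $U_i$ consist of the columns of $I_n$ in block $i$ and in blocks $i,\dots,T$, respectively. The range $\mathcal U_i$ of $U_i$ is the subspace on which $\eta_0=\dots=\eta_{i-1}=0$. Let $Z_{<i}$ consist of the block rows $0,\dots,i-1$ of $Z$, and put

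$$
N_i:=Z_{<i}^\top Z_{<i},\qquad h_i:=\|Z_{<i}U_i\|^2,\qquad h:=\max_{0\le i\le T}h_i .
$$

Then $0=N_0\preceq N_1\preceq\dots\preceq N_T$. Also $h\ge h_T>0$, because $K^\star\neq0$ and every $w$ is compatible with $\eta=0$.

We use triangular elimination in the form of the distance formula of Arveson (1975).

**Lemma 1.** *Let a matrix have row blocks $t=-1,0,\dots,T-1$, possibly empty, and column blocks $k=0,\dots,T$. Suppose the blocks with $k\le t$ may be changed freely. The smallest achievable spectral norm is attained. It equals the largest norm of the $T+1$ submatrices with rows $t<i$ and columns $k\ge i$, where $i=0,\dots,T$.*

In particular, $h=\min_{M\in\mathcal A}\|M\|^2$.

Let $\Sigma_0=\Lambda\Lambda^\top$. The main theorem of Yan and Scherer (2025, Section 4.3) states that $V(r)$ is the infimum of $\gamma(r^2-\operatorname{Tr}\Sigma_0)+\operatorname{Tr}X$ subject to $T+1$ LMIs. For $i=0,\dots,T$, LMI $i$ requires

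$$
\begin{pmatrix}X&*&*\\ \gamma\Lambda&\gamma I&*\\ 0&-\Delta^{-1}Z&D^{-1}\end{pmatrix}
$$

to be positive definite on the vectors $\mathrm{col}(a,\xi,u)$ with $\xi\in\mathcal U_i$ and $u_t=0$ for $t\ge i$. Changing the factor $\Lambda$ only rotates $X$. We take $\Lambda$ to be the lower Cholesky factor in the new coordinates, so that its block columns correspond to the nominal innovations.

The substitution $u=\Delta^\top u'$ preserves the condition on $u$ and turns the last block row into $(0\ \ {-Z}\ \ I)$. Two Schur complements then give

$$
V(r)=\inf_{\gamma>h,\;X}\big\{\gamma(r^2-\operatorname{Tr}\Sigma_0)+\operatorname{Tr}X\ \big|\ X\succ X_i(\gamma),\ i=0,\dots,T\big\}, \tag{3}
$$

where

$$
X_i(\gamma):=\gamma\Lambda^\top\Phi_i\Lambda,\qquad \Phi_i:=U_i\Omega_i^{-1}U_i^\top,\qquad \Omega_i:=I-\gamma^{-1}U_i^\top N_iU_i .
$$

Each $X_i$ is matrix convex in $\gamma$, since $\gamma^2/(\gamma-s)$ is convex for $\gamma>s\ge0$. Completing the square shows that, for every $a\in\mathbb R^n$,

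$$
a^\top X_i(\gamma)a=\max_{z\in\mathcal U_i}\big\{z^\top N_iz+2\gamma z^\top\Lambda a-\gamma\|z\|^2\big\}. \tag{4}
$$

### 2.3 Consensus on the Scalar Only

LMI $0$ reads $X\succ\gamma\Lambda^\top\Lambda$ and places no restriction on the regret. We give it to an agent $0$ and set $I_0:=\{0\}$. Let $\mathcal I=(I_1,\dots,I_m)$ divide $\{1,\dots,T\}$ into nonempty consecutive intervals, listed in increasing order.

Agent $j$ holds the LMIs in $I_j$ and its own copy of $X$. A *splitting* of the objective is a family $P_j\succeq0$ with $\sum_jP_j=I$. Dropping consensus on $X$ yields the lower bound

$$
\inf_{\gamma>h}\Big\{\gamma(r^2-\operatorname{Tr}\Sigma_0)+\sum_{j=0}^m\inf_X\big\{\operatorname{Tr}(P_jX)\mid X\succ X_i(\gamma),\ i\in I_j\big\}\Big\}. \tag{5}
$$

The splitting matters. With one LMI per agent, the objective in (5) has asymptotic slope $r^2-\sum_i\operatorname{Tr}\big(P_i\Lambda^\top(I-U_iU_i^\top)\Lambda\big)$ in $\gamma$. Equal shares therefore give the value $-\infty$ for small $r$.

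We choose the *innovation splitting* $P_j=S_jS_j^\top$, where $S_j:=(e_i)_{i\in I_j}$. A strict inequality for the diagonal block $S_j^\top XS_j$ extends to one for $X$ by making the complementary diagonal block large. Hence (5) becomes

$$
V_{\mathcal I}(r):=\inf_{\gamma>h}\{\gamma r^2+f(\gamma)\},\qquad f:=\sum_{j=0}^mf_j, \tag{6}
$$

with the convex local functions

$$
f_j(\gamma):=\min_Y\{\operatorname{Tr}Y\mid Y\succeq S_j^\top X_i(\gamma)S_j,\ i\in I_j\}-\gamma\|\Lambda S_j\|_F^2 .
$$

For one LMI per agent, that is, $m=T$, we denote this value by $V_{\rm sep}$. In that case

$$
f_i(\gamma)=\gamma\operatorname{Tr}\big(e_i^\top\Lambda^\top(\Phi_i-I)\Lambda e_i\big)\ge0. \tag{7}
$$

Comparing diagonal blocks gives $V_{\rm sep}\le V_{\mathcal I}\le V$. Our aim is to bound $V$ from above by these relaxed values.

We record two properties of $V_{\rm sep}$. First, (4) shows that (6) is the Lagrange dual of a quadratic program with one strictly feasible quadratic constraint. By the S-lemma,

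$$
V_{\rm sep}(r)=\max\big\{\|[ZL]_-\|_F^2\ \big|\ L\text{ block lower triangular},\ \|L-\Lambda\|_F\le r\big\}. \tag{8}
$$

Second, let $\nu:=\|[Z\Lambda]_-\|_F^2=\min_{M\in\mathcal A}\|M\Lambda\|_F^2$. The columns of $\Lambda e_i$ lie in $\mathcal U_i$, so (7) gives $\nu\le f(\gamma)\le\gamma\nu/(\gamma-h)$. Consequently,

$$
\nu+hr^2\le V_{\rm sep}(r)\le(\sqrt\nu+r\sqrt h)^2 . \tag{9}
$$

**Remark 2.** In (8), the adversary may only perturb the innovation representation causally. Such triangular couplings underlie adapted optimal transport between Gaussian processes (Gunasingam and Wong, 2024). Blanchet et al. (2024) and Acciaio et al. (2025) compare adapted and ordinary distances under regularity assumptions. Here we compare optimal values instead.

## 3. ISOTROPIC NOMINAL COVARIANCE

This section determines the exact loss for $\Sigma_0=\sigma^2I$. We begin with three lemmas that do not need this assumption.

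### 3.1 Assembling the Local Solutions

The agents' copies of $X$ disagree, so the reconstruction of $K$ in Yan and Scherer (2025) does not apply. We instead treat the local solutions as additional performance outputs.

**Lemma 3.** *Let $\gamma>h$ and $Y_j\succeq S_j^\top\Phi_iS_j$ for all $i\in I_j$ and $j=0,\dots,m$. Then $Y_j\succeq I$, and there exist $M\in\mathcal A$ and $\Gamma\in\mathbb R^{n\times n}$ with*

$$
\gamma^{-1}M^\top M+\Gamma^\top\Gamma\preceq I, \tag{10}
$$

*where $\Gamma$ is block lower triangular with respect to $I_0,\dots,I_m$ and has diagonal blocks $Y_j^{-1/2}$.*

**Proof.** Taking $i=\min I_j$ and using $\Phi_i\succeq U_iU_i^\top$ gives $Y_j\succeq I$. The hypothesis says that $\|Y_j^{-1/2}S_j^\top U_i\Omega_i^{-1/2}\|\le1$. Equivalently,

$$
U_i^\top\big(\gamma^{-1}N_i+S_jY_j^{-1}S_j^\top\big)U_i\preceq I,\qquad i\in I_j. \tag{11}
$$

Start with $\gamma^{-1/2}Z$. For each $j$, append the rows $Y_j^{-1/2}S_j^\top$ to the row block with index $\min I_j-1$.

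For $i\in I_j$, the $i$-th submatrix in Lemma 1 consists of $\gamma^{-1/2}Z_{<i}U_i$ and of $Y_l^{-1/2}S_l^\top U_i$ for $l\le j$. The terms with $l<j$ vanish, so this submatrix is a contraction by (11). Lemma 1 now provides a completion of norm at most one.

The original rows of the completion form $\gamma^{-1/2}M$ with $M\in\mathcal A$. The rows appended for agent $j$ have changed only in the columns preceding $I_j$. Together, the appended rows form the required $\Gamma$. ∎

### 3.2 A Trace Inequality

The next lemma bounds the spectrum of $(\Gamma^\top\Gamma)^{-1}$ by the local objective values. It depends on the number of blocks but not on their sizes.

**Lemma 4.** *Let $\Gamma\in\mathbb R^{n\times n}$ be a block lower triangular contraction with diagonal blocks $Y_0^{-1/2},\dots,Y_m^{-1/2}$, where $Y_j\succ0$ and $Y_0=I$. Then $\Sigma:=(\Gamma^\top\Gamma)^{-1}$ satisfies*

$$
m\operatorname{Tr}\big(\Sigma^{1/m}-I\big)\le\sum_{j=1}^m\operatorname{Tr}(Y_j-I). \tag{12}
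$$

**Proof.** Since $\Sigma\succeq I$, we can write $\Sigma=I+WW^\top$, where $W$ is square with block rows $W_0,\dots,W_m$. Put $\Xi_j:=I+\sum_{l\le j}W_l^\top W_l$.

The factorisation $\Sigma=\Gamma^{-1}\Gamma^{-\top}$ shows that the successive block Schur complements of $\Sigma$ are $Y_0,\dots,Y_m$. Thus $W_0=0$ and $\Xi_0=I$. By the matrix inversion lemma, $Y_j=I+W_j\Xi_{j-1}^{-1}W_j^\top$ for $j\ge1$. With $\Pi_j:=\Xi_{j-1}^{-1/2}\Xi_j^{1/2}$, it follows that

$$
\operatorname{Tr}(Y_j-I)=\operatorname{Tr}\big(\Xi_{j-1}^{-1}(\Xi_j-\Xi_{j-1})\big)=\|\Pi_j\|_F^2-n .
$$

Moreover, $\Pi_1\cdots\Pi_m=\Xi_m^{1/2}$, and $\Xi_m=I+W^\top W$ has the same spectrum as $\Sigma$.

Let $\varsigma_k$ denote the $k$-th largest singular value. By Horn's inequalities, the sequence $\varsigma_k(\Pi_1\cdots\Pi_m)$ is log-majorised by the sequence $\prod_j\varsigma_k(\Pi_j)$. Their sums of $p$-th powers are therefore ordered for every $p>0$ (Horn and Johnson, 1991, §3.3). Taking $p=2/m$ and using the arithmetic–geometric mean inequality, we obtain

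$$
\operatorname{Tr}\Sigma^{1/m}\le\sum_{k=1}^n\prod_{j=1}^m\varsigma_k(\Pi_j)^{2/m}\le\frac1m\sum_{j=1}^m\|\Pi_j\|_F^2 .
$$

This is (12). ∎

The left-hand side of (12) is at least $\log\det\Sigma$. The weaker bound with $\log\det\Sigma$ is the familiar entropy estimate, and it would only give the limit of $c_m$ as $m\to\infty$.

### 3.3 A Family of Plants

All our lower bounds use plants in which only the first input has a nonzero benchmark.

**Lemma 5.** *Let $p_1,\dots,p_T\ge0$ sum to one, with $p_T>0$. There exist a plant with $n_x=2$ and $n_u=n_y=1$, and a cost, such that the first row of $Z$ is a unit vector $b^\top$ and all other rows vanish. This vector satisfies $e_0^\top b=0$ and $\|e_i^\top b\|^2=p_i$. For $i\ge1$ and $b_i:=U_iU_i^\top b$, we have*

$$
h_i=p_i+\dots+p_T,\qquad \Phi_i=U_iU_i^\top+\frac{b_ib_i^\top}{\gamma-h_i}. \tag{13}
$$

*For any nominal covariance,*

$$
V(r)=\min_{k\in\mathbb R}\big(\|\Lambda^\top(b-ke_0)\|+r\|b-ke_0\|\big)^2 . \tag{14}
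$$

**Proof.** Take $A=0$, $B=\mathrm{col}(1,0)$ and $H=(0\ \ \beta)$. Let $\alpha_t^2=p_t(1+\beta^{-2})$ for $1\le t<T$. Choose $\beta$ so large that $\alpha^2:=1-\sum_t\alpha_t^2>0$. With a second subscript denoting a component, set

$$
J=(1+\alpha^{-2})\Big[\Big(\alpha x_{1,1}+\sum_{t=1}^{T-1}\alpha_tx_{t,2}\Big)^2+\|u\|^2\Big].
$$

The inner parenthesis equals $\alpha u_0+\zeta$, where $\zeta:=\alpha w_{0,1}+\sum_t\alpha_tw_{t-1,2}$. Minimising over $u$ shows that $Z\xi=\mathrm{col}(\pm\zeta,0,\dots,0)$.

The rows of $E$ are orthogonal, so block $t<T$ of the new coordinates is $\eta_t/\sqrt{1+\beta^2}$. This gives $e_0^\top b=0$ and $\|e_t^\top b\|^2=\alpha_t^2\beta^2/(1+\beta^2)=p_t$ for $1\le t<T$. Since $\|b\|=1$, the last block has squared norm $p_T$.

Formula (13) is the Sherman–Morrison formula. The trace in (2) equals $\operatorname{Tr}\big(\Sigma_0(\gamma(\gamma I-M^\top M)^{-1}-I)\big)$, which is increasing in $M^\top M$. Hence all rows of $M$ after the first may be set to zero. The first row is $(b-ke_0)^\top$ for some $k$, and minimising over $\gamma$ gives (14). ∎

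### 3.4 The Exact Loss

Let $\Sigma_0=\sigma^2I$. For $\gamma>h$, agent $j$ computes a matrix $Y_j$ of least trace with $Y_j\succeq S_j^\top\Phi_iS_j$ for all $i\in I_j$. Then $Y_0=I$ and

$$
f(\gamma)=\gamma\sigma^2\sum_{j=1}^m\operatorname{Tr}(Y_j-I). \tag{15}
$$

Let $M_\gamma\in\mathcal A$ be any matrix obtained from these $Y_j$ by Lemma 3. We can now state the main result.

**Theorem 6.** *Let Assumption 1 hold with $\Sigma_0=\sigma^2I$, and let $\mathcal I$ consist of $m$ consecutive intervals.*

*(i) For every $\gamma>h$,*

$$
R(M_\gamma,r)\le c_m\big(\gamma r^2+f(\gamma)\big)\qquad\text{and}\qquad R(M_\gamma,r)\le\gamma\rho_m^2r^2+f(\gamma).
$$

*Consequently,*

$$
V_{\mathcal I}(r)\le V(r)\le\min\{c_mV_{\mathcal I}(r),\ V_{\mathcal I}(\rho_mr)\}. \tag{16}
$$

*The infimum in (6) is attained, and any minimiser satisfies $R(M_\gamma,r)\le c_mV(r)$.*

*(ii) For every $T$ and every such $\mathcal I$, some instance has $V(r)=c_mV_{\mathcal I}(r)$. For every $\rho\in(0,\rho_m)$, some instance has $V(r)>V_{\mathcal I}(\rho r)$. Two states, one input and one output suffice.*

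**Proof.** (i) Let $s_1,\dots,s_n$ be the eigenvalues of $\gamma^{-1}M_\gamma^\top M_\gamma$. By (10), they lie in $[0,1)$, and

$$
(I-\gamma^{-1}M_\gamma^\top M_\gamma)^{-1}\preceq(\Gamma^\top\Gamma)^{-1}.
$$

Define $\psi(s):=m\big((1-s)^{-1/m}-1\big)$. Monotonicity of eigenvalues, Lemma 4 and (15) give

$$
\gamma\sigma^2\sum_k\psi(s_k)\le f(\gamma). \tag{17}
$$

For any $c\ge1$, the multiplier $c\gamma$ is feasible in (2). Therefore

$$
R(M_\gamma,r)\le c\gamma r^2+\gamma\sigma^2\sum_k\frac{cs_k}{c-s_k}. \tag{18}
$$

We make two choices of $c$. For $s=1-\lambda^m\in(0,1)$, we have $\psi(s)=m(1-\lambda)/\lambda$, and so

$$
s+\frac{s}{\psi(s)}=1-\lambda^m+\frac{\lambda+\dots+\lambda^m}{m}\le c_m . \tag{19}
$$

Thus $s/(c_m-s)\le\psi(s)$ on $[0,1)$. With $c=c_m$, inequalities (17) and (18) prove the first bound.

Next, expand $\psi(s)=\sum_{l\ge1}a_ls^l$. The coefficients satisfy $a_1=1$ and

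$$
\frac{a_{l+1}}{a_l}=\frac{l+1/m}{l+1}\ge\frac{m+1}{2m}=\rho_m^{-2}.
$$

Hence $\psi(s)\ge s/(1-s/\rho_m^2)$, and the choice $c=\rho_m^2$ proves the second bound. Taking infima over $\gamma$ gives (16).

To prove attainment, let $i$ be the largest index with $h_i=h$. Take a unit vector $z\in\mathcal U_i$ with $z^\top N_iz=h$. If $e_i^\top z=0$, then $i<T$ and $z\in\mathcal U_{i+1}$, which forces $h_{i+1}=h$, a contradiction. Therefore

$$
\operatorname{Tr}(e_i^\top\Phi_ie_i)\ge\frac{\gamma\|e_i^\top z\|^2}{\gamma-h}\to\infty\qquad\text{as }\gamma\downarrow h.
$$

Since also $f\ge0$, the convex objective in (6) diverges at both ends of $(h,\infty)$ and has a minimiser.

(ii) Let $\sigma=1$ and $1=\theta_1>\dots>\theta_m>\theta_{m+1}=0$. Apply Lemma 5 with $p_i=\theta_j-\theta_{j+1}$ for $i=\max I_j$, and $p_i=0$ otherwise. By (14), $V(r)=(1+r)^2$.

Within $I_j$, the vector $b_i$ is constant and $h_i=\theta_j$. By (13), the first LMI of each group implies the others. Hence

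$$
f(\gamma)=\gamma\sum_{j=1}^m\frac{\theta_j-\theta_{j+1}}{\gamma-\theta_j}. \tag{20}
$$

The polynomial in (1) equals one at both endpoints and is at least one between them, so it has a maximiser $\lambda\in(0,1)$. Choose

$$
s=1-\lambda^m,\qquad \gamma=1/s,\qquad \theta_j=\gamma(1-\lambda^{m+1-j}),\qquad r=\psi(s).
$$

Every fraction in (20) then equals $(1-\lambda)/\lambda$, so $f(\gamma)=\gamma r$. By the identity in (19),

$$
\frac{V(r)}{V_{\mathcal I}(r)}\ge\frac{(1+r)^2}{\gamma r^2+\gamma r}=s+\frac{s}{\psi(s)}=c_m .
$$

Part (i) gives equality.

For the radius, choose $\theta_j=(m+1-j)/m$ instead. Then $f(\gamma)=1+1/(\rho_m^2\gamma)+O(\gamma^{-2})$. Taking $\gamma=1/(\rho\rho_mr)$ yields

$$
V_{\mathcal I}(\rho r)\le1+2(\rho/\rho_m)r+O(r^2)\qquad\text{as }r\downarrow0 .
$$

If $\rho<\rho_m$, this is smaller than $(1+r)^2$ for small $r$. ∎

With $s=1-e^{-\tau}$, we have $\psi(s)=m(e^{\tau/m}-1)$, which decreases to $\tau$ as $m$ grows. By (19), $c_m$ increases to

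$$
c_\infty=\max_{\tau>0}\,(1-e^{-\tau})(1+1/\tau)=1.2984\ldots
$$

The maximiser solves $e^\tau=1+\tau+\tau^2$.

With one LMI per agent, no SDP has to be solved.

**Corollary 7.** *Let Assumption 1 hold with $\Sigma_0=\sigma^2I$, and let $m=T$. Let $\gamma$ minimise (6), with $f_i$ given by (7). Define*

$$
Y_i:=e_i^\top\Phi_ie_i,\qquad L:=\big(\Phi_0e_0Y_0^{-1/2}\ \ \cdots\ \ \Phi_Te_TY_T^{-1/2}\big),\qquad M:=[ZL]_-L^{-1}.
$$

*Then $K:=\Delta^{-1}(Z-M)\,\mathrm{col}(E_0^{-1},0)$ and $g:=\Delta^{-1}M\mu_0$ define a causal controller. Its worst-case expected regret is at most $c_TV(r)<1.2985\,V(r)$.*

**Proof.** The matrix $L$ is block lower triangular with diagonal blocks $Y_i^{1/2}$. Thus $Z-M=(ZL-[ZL]_-)L^{-1}$ is block lower triangular, and $M\in\mathcal A$ corresponds to the stated $K$.

Write $L_i:=Le_i$. For $k\ge i$, the columns of $L_k$ lie in $\mathcal U_i$. Block $(k,i)$ of $L^\top L-\gamma^{-1}[ZL]_-^\top[ZL]_-$ therefore equals

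$$
L_k^\top(I-\gamma^{-1}N_i)L_i=L_k^\top e_iY_i^{-1/2}.
$$

This is $I$ for $k=i$ and zero for $k>i$. Hence (10) holds with equality for $\Gamma=L^{-1}$, and Theorem 6 applies. ∎

**Remark 8.** The matrix $M$ in Corollary 7 is the classical central, or maximum entropy, completion (Dym and Gohberg, 1981; Bakonyi et al., 1997). Its counterpart in control is the minimum entropy $H_\infty$ controller (Mustafa and Glover, 1990). Our contribution is the choice of $\gamma$ and the guarantee for the Wasserstein problem. For comparison, Kaftal et al. (1992) provide $M\in\mathcal A$ with $\|M\|^2\le2h$ and $\sigma^2\|M\|_F^2\le2\nu$. By (2) and (9), this gives $R(M,r)\le4V_{\rm sep}(r)$.

## 4. GENERAL NOMINAL COVARIANCE

We now allow any $\Sigma_0\succ0$, with condition number $\kappa$, and assign one LMI to each agent. The upper bounds below also hold for coarser groupings, since $V_{\rm sep}\le V_{\mathcal I}$.

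### 4.1 Dependence on the Condition Number

**Theorem 9.** *Let Assumption 1 hold.*

*(i) We have $V(r)\le c_T\min\{\kappa,2\sqrt\kappa\}\,V_{\rm sep}(r)$.*

*(ii) For every $T\ge1$ and $\kappa\ge1$, there is an instance with condition number $\kappa$ and*

$$
V(r)\ge\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}\,V_{\rm sep}(r).
$$

*On this instance, the same inequality holds with $V_{\rm sep}$ replaced by the value (5) of any splitting that keeps (5) finite for all radii.*

*(iii) If $\Sigma_0$ is block diagonal in the coordinates of Section 2.2, then $V(r)\le2V_{\rm sep}(r)$. For every $T\ge2$, the factor $2$ is best possible over this class.*

**Proof.** (i) Scaling $\Lambda$ and $r$ by a common factor, we may assume $I\preceq\Sigma_0\preceq\kappa I$. Let $\Theta$ be lower triangular with $\Theta\Theta^\top\succeq I$ and $\sigma^2\Theta\Theta^\top\succeq\Sigma_0$. Mark with a tilde the quantities obtained by replacing $(Z,\Sigma_0)$ with $(Z\Theta,\sigma^2I)$.

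Then $\tilde{\mathcal A}=\mathcal A\Theta$. The trace in (2) increases with both $M\Sigma_0M^\top$ and $MM^\top$, so $R(M,r)\le\tilde R(M\Theta,r)$. The bounds on $R(M_\gamma,r)$ in Theorem 6 use only the form of $\mathcal A$, and so they apply to the modified data. Hence

$$
V(r)\le c_T\tilde V_{\rm sep}(r).
$$

First take $\Theta=\Lambda$ and $\sigma=1$. If $\|L-I\|_F\le r$, then $\|\Lambda L-\Lambda\|_F\le\sqrt\kappa\,r$. By (8) and $f\ge0$,

$$
\tilde V_{\rm sep}(r)\le V_{\rm sep}(\sqrt\kappa\,r)\le\kappa V_{\rm sep}(r).
$$

Next take $\Theta\Theta^\top=\Sigma_0^{1/2}$ and $\sigma^2=\sqrt\kappa$. Since $\Sigma_0^{1/2}\preceq\Sigma_0$ and $\Sigma_0^{1/2}\preceq\sqrt\kappa I$,

$$
\tilde\nu=\sqrt\kappa\min_{M\in\mathcal A}\|M\Theta\|_F^2\le\sqrt\kappa\,\nu,\qquad \tilde h=\min_{M\in\mathcal A}\|M\Theta\|^2\le\sqrt\kappa\,h .
$$

Both sides of (9) now give $\tilde V_{\rm sep}(r)\le2(\tilde\nu+\tilde hr^2)\le2\sqrt\kappa\,V_{\rm sep}(r)$.

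(ii) Put $q:=\sqrt\kappa$ and apply Lemma 5 with $p_T=1$. On the plane with orthonormal basis $(e_0,b)$, let $\Sigma_0$ be

$$
\begin{pmatrix}q&\sqrt q\,(q-1)\\ \sqrt q\,(q-1)&q^2-q+1\end{pmatrix},
$$

whose eigenvalues are $1$ and $\kappa$. Let $\Sigma_0$ be the identity on the orthogonal complement. With $d:=(q-1)/\sqrt q$, formula (14) gives

$$
V(\sqrt q)=q\min_k\Big(\sqrt{1+(k-d)^2}+\sqrt{1+k^2}\Big)^2=q(4+d^2)=(q+1)^2 .
$$

Take any splitting and put $P:=I-P_0$. By (13), $X_i\preceq X_1$ for $i\ge1$, and $\Phi_1-I=bb^\top/(\gamma-1)-e_0e_0^\top$. Also $\Lambda^\top e_0=\sqrt q\,e_0$. The objective in (5) is thus at most

$$
\gamma\big(r^2-q\,e_0^\top Pe_0\big)+\frac{\gamma}{\gamma-1}\,b^\top\Lambda P\Lambda^\top b .
$$

If $e_0^\top Pe_0>0$, this is unbounded below for small $r$. Otherwise $P\preceq I-e_0e_0^\top$, as is the case for the innovation splitting. Since $b^\top\Lambda e_0=q-1$, we then have

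$$
b^\top\Lambda P\Lambda^\top b\le q^2-q+1-(q-1)^2=q .
$$

At $r=\sqrt q$ and $\gamma=2$, the objective is at most $4q$, which proves the claim.

(iii) Here $\Lambda$ is block diagonal. With $Y_i:=e_i^\top\Phi_ie_i$, we have

$$
f(\gamma)=\gamma\sum_i\operatorname{Tr}\big(e_i^\top\Sigma_0e_i\,(Y_i-I)\big).
$$

Take $M$ from Lemma 3. The diagonal blocks of (10) give

$$
\gamma^{-1}e_i^\top M^\top Me_i\preceq I-Y_i^{-1}\preceq Y_i-I .
$$

Thus $\|M\Lambda\|_F^2\le f(\gamma)$, while $\|M\|^2\le\gamma$ by (10). Using the multiplier $2\gamma$ in (2) yields $R(M,r)\le2(\gamma r^2+f(\gamma))$.

For sharpness, let $\tau\in(0,1)$ and apply Lemma 5 with $p_1=1-\tau$ and $p_T=\tau$. Take $r=1$ and $\Sigma_0=\mathrm{diag}(\tau^2I_T,\tau^{-1}I_{N_x})$. Then $V(1)\ge4$ by (14). Evaluating (7) with (13) at $\gamma=1+\tau$ gives $V_{\rm sep}(1)\le(1+\tau)(2+\tau)$. Letting $\tau\downarrow0$ completes the proof. ∎

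### 4.2 Existence of a Lossless Splitting

The losses above arise because the blocks are fixed before the problem is solved. A suitable rotation of the blocks always removes the loss.

**Proposition 10.** *Under Assumption 1, there is an orthogonal matrix $O$, depending on all problem data including $r$, such that (5) equals $V(r)$ for the splitting $P_i=Oe_ie_i^\top O^\top$.*

**Proof.** Making the matrix inequalities in (3) nonstrict does not change the value. On the feasible set, the objective is at least $\gamma r^2$ and diverges as $\gamma\downarrow h$. Hence a minimiser $(\gamma_*,X)$ exists.

By Slater's condition, there are multipliers $P_i\succeq0$ with $\sum_iP_i=I$ and with ranges in $\mathcal N_i:=\ker(X-X_i(\gamma_*))$. Moreover, $\gamma_*$ minimises the convex function

$$
\ell_P(\gamma):=\gamma(r^2-\operatorname{Tr}\Sigma_0)+\sum_i\operatorname{Tr}(P_iX_i(\gamma)),
$$

and $\ell_P(\gamma_*)=V(r)$.

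Evaluate all matrices at $\gamma_*$, and put $\Psi:=\gamma_*^{-1}\Lambda^{-\top}X$. This matrix is nonsingular because $X\succeq X_0\succ0$. For $a\in\mathcal N_i$, we have $\Phi_i\Lambda a=\Psi a$. The derivative of $X_i$ is $X_i'=\Lambda^\top(2\Phi_i-\Phi_i^2)\Lambda$, so

$$
a^\top X_ia=a^\top Xa,\qquad a^\top X_i'a=2a^\top\Lambda^\top\Psi a-\|\Psi a\|^2 .
$$

The right-hand sides do not depend on $i$. Every splitting with ranges in the $\mathcal N_i$ therefore has $\ell_P(\gamma_*)=V(r)$ and $\ell_P'(\gamma_*)=0$, and is lossless. It remains to find one with the required ranks.

For $a\in\mathcal N_i$, the maximiser in (4) is $\Psi a$. Suppose $i<T$ and $e_i^\top\Psi a=0$, so that $\Psi a\in\mathcal U_{i+1}$. Since $N_{i+1}\succeq N_i$, formula (4) gives $a^\top X_{i+1}a\ge a^\top Xa$. As $X\succeq X_{i+1}$, it follows that $a\in\mathcal N_{i+1}$.

For $i=0,\dots,T-1$ in turn, write $P_i=WW^\top$ with $W$ square. The matrix $e_i^\top\Psi W$ has $n_y$ rows. After multiplying $W$ from the right by an orthogonal matrix, all but its first $n_y$ columns therefore lie in $\mathcal N_{i+1}$. Move the outer products of these columns from $P_i$ to $P_{i+1}$.

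At the end, $P_i=O_iO_i^\top$ with $n_y$ columns in $O_i$ for $i<T$. Since $\Psi\mathcal N_T\subseteq\mathcal U_T$, we can also write $P_T=O_TO_T^\top$ with $N_x$ columns. The matrix $O:=(O_0\ \cdots\ O_T)$ is square and satisfies $OO^\top=I$. ∎

The rank count resembles the proof that optimal measurements for linearly independent quantum states are projective (Eldar, 2003).

## 5. NUMERICAL EXAMPLE

The following example can be checked by hand. Let $T=2$, $\Sigma_0=I$, $r=2$, and

$$
A=\begin{pmatrix}0&0\\0&0\end{pmatrix},\quad B=\begin{pmatrix}1\\0\end{pmatrix},\quad H=\begin{pmatrix}0&1\end{pmatrix},\quad J=\tfrac23\big[(x_{1,1}+\sqrt2\,x_{1,2})^2+u_0^2+u_1^2\big].
$$

Then $Z$ has the form in Lemma 5 with $p_1=1/3$ and $p_2=2/3$, so $V(2)=9$. The relaxed problem is

$$
V_{\rm sep}(2)=\min_{\gamma>1}\Big\{4\gamma+\frac{\gamma}{3(\gamma-1)}+\frac{2\gamma}{3\gamma-2}\Big\}=8,
$$

with minimiser $\gamma=4/3$. The ratio is $c_2=9/8$. Table 1 lists the constants for other numbers of groups.

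**Table 1. Sharp constants for isotropic covariance, rounded**

| Groups $m$ | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Value factor $c_m$ | 1 | 1.125 | 1.176 | 1.221 | 1.258 | 1.298 |
| Radius factor $\rho_m$ | 1 | 1.155 | 1.225 | 1.291 | 1.348 | 1.414 |

In this example, Corollary 7 returns the optimal gain $K=0$, so the entire gap lies in the lower bound. The sharpness in Theorem 6 concerns the relaxed value. For the suboptimality of the controller, we have only shown that $c_m$ is an upper bound.

## 6. CONCLUSION

We have quantified the effect of dropping matrix consensus from the gain-eliminated DRRO control problem. For isotropic nominal covariance and the innovation splitting, $m$ consecutive groups lose exactly the factor $c_m<1.2985$ in the worst case. Their local solutions yield a controller within that factor of the best affine one. For general covariance and one LMI per agent, the worst-case loss is of order $\sqrt\kappa$. The exact constant for $\kappa>1$, the exact suboptimality of the assembled controller, and the best instance-independent splitting in the isotropic case remain open.

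## REFERENCES

Acciaio, B., Hou, S., and Kolleck, E. (2026). Distributionally robust Kalman filter under adapted Wasserstein ambiguity. arXiv:2612.42931.

Acciaio, B., Hou, S., and Pammer, G. (2025). Estimating causal distances with non-causal ones. arXiv:2506.22421.

Al Taha, F., Yan, S., and Bitar, E. (2023). A distributionally robust approach to regret optimal control using the Wasserstein distance. *IEEE Conference on Decision and Control*.

Arveson, W. (1975). Interpolation problems in nest algebras. *Journal of Functional Analysis*, 20, 208–233.

Bakonyi, M., Kaftal, V.G., Weiss, G., and Woerdeman, H.J. (1997). Bounds for operator/Hilbert–Schmidt norm minimization using entropy. *Indiana University Mathematics Journal*, 46, 405–425.

Blanchet, J., Larsson, M., Park, J., and Wiesel, J. (2024). Bounding adapted Wasserstein metrics. arXiv:2407.21492.

Dym, H. and Gohberg, I. (1981). Extensions of band matrices with band inverses. *Linear Algebra and its Applications*, 36, 1–24.

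Eldar, Y.C. (2003). von Neumann measurement is optimal for detecting linearly independent mixed quantum states. *Physical Review A*, 68, 052303.

Gunasingam, M. and Wong, T.-K.L. (2024). Adapted optimal transport between Gaussian processes in discrete time. arXiv:2404.06625.

Hajar, J., Kargin, T., and Hassibi, B. (2023). Wasserstein distributionally robust regret-optimal control under partial observability. *Allerton Conference on Communication, Control, and Computing*.

Horn, R.A. and Johnson, C.R. (1991). *Topics in Matrix Analysis*. Cambridge University Press.

Kaftal, V., Larson, D., and Weiss, G. (1992). Quasitriangular subalgebras of semifinite von Neumann algebras are closed. *Journal of Functional Analysis*, 107, 387–401.

Kargin, T., Hajar, J., Malik, V., and Hassibi, B. (2024). Infinite-horizon distributionally robust regret-optimal control. *International Conference on Machine Learning*. arXiv:2406.07248.

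Mohajerin Esfahani, P. and Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. *Mathematical Programming*, 171, 115–166.

Mustafa, D. and Glover, K. (1990). *Minimum Entropy $H_\infty$ Control*. Springer.

Nylöf, J., Kuhn, D., Lygeros, J., and Ferrari-Trecate, G. (2026). Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise. arXiv:2609.27653.

Scherer, C.W. (1995). A complete algebraic solvability test for the nonstrict Lyapunov inequality. *Systems & Control Letters*, 25, 327–335.

Yan, S. and Scherer, C.W. (2025). Distributional robustness in output feedback regret-optimal control. *IFAC-PapersOnLine* (IFAC Symposium on Robust Control Design), 104–109.
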